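\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}

\begin{document}

\title{Dynamic Errors-in-Variables Estimation Against Large Outliers:\\ Polynomial Time and the Exact Noise Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dynamic \emph{errors-in-variables} (EIV) model, one input outlier contaminates as many residuals as the system has taps. Robust criteria based on residuals, such as the \emph{maximum correntropy criterion} (MCC), therefore lose their guarantees as the order $L$ grows. In this work, we ask whether such a model can be identified efficiently when a constant fraction of the input and output samples is adversarial, and how accurate the other samples must be. For continuously distributed inputs, we give a polynomial-time algorithm that exactly recovers any multivariable FIR or IIR system with rational coefficients from a high-precision record of length $N$ with fewer than $N/2-L$ outliers. This number is optimal up to the term $L$. We then prove that high precision is unavoidable and find the exact rate. For real FIR systems with outlier fractions $\alpha$ in the input and $\beta$ in the output, the best estimator amplifies small bounded noise by $\tan(\pi(1+\rho)/4)^{L+o(L)}$ in the worst case, where $\rho=2\alpha/(1-2\beta)$. The loss is confined to essentially a fraction $\rho$ of the frequencies: at all the others, $O(L)$ samples determine the frequency response to within a constant multiple of the noise. Two examples illustrate the results.
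\end{abstract}

\section{Introduction}

Least squares is the standard tool of system identification, but a few gross errors can ruin it. Bounded costs \cite{rousseeuw}, and in particular the \emph{maximum correntropy criterion} (MCC) \cite{liu}, avoid this by ignoring large residuals. The problem is hardest in the \emph{errors-in-variables} (EIV) setting \cite{soderstrom}, where the recorded input is as unreliable as the recorded output. For a scalar EIV model, Chen \emph{et al.} \cite{chen} proved that MCC is accurate whenever more than half of the samples are free of outliers. They left the dynamic and multivariable cases open.

Many related guarantees are now available. Bako \cite{bako} analyzed MCC with vector regressors when sufficiently many residuals are small. Convex estimators tolerate outliers in the output when the input is known exactly \cite{xu}, or attacks that enter through the process noise \cite{kim}. Corrupted observations have been treated for first-order state equations \cite{tyagi}, and for autoregressions with an outlier fraction that shrinks with the order \cite{bhatia}. The obstacle is the propagation of outliers \cite{alqallaf}: in a system of order $L$, a fraction $1/(L+1)$ of bad input samples can contaminate every residual. In regression with $L$ independent Gaussian covariates per sample, corrupting a fraction of order $L^{-1/2}$ of each covariate already defeats every estimator \cite{ddklp}. To our knowledge, no efficient method is known to recover a dynamic EIV model exactly under an adversarial outlier fraction independent of the order, and the exact effect of the order on the noise sensitivity is unknown.

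The present work addresses both questions. Theorem 1 gives a polynomial-time algorithm for multivariable systems with rational coefficients, under essentially the same majority condition as in the scalar case. It needs very accurate measurements outside the outliers. Theorems 2 and 3 show that every method needs a signal-to-noise ratio exponential in $L$ in the worst case, and they determine the base of the exponential for FIR systems.

Section II introduces the model and the estimators. Section III states and proves the results, Section IV gives two examples, and Section V concludes.

\section{PARAMETER ESTIMATION FOR DYNAMIC EIV MODEL}

Let a system with $m$ inputs and order at most $L\ge1$ obey
\begin{equation}
\sum_{k=0}^L a_k y_{i-k}=\sum_{j=1}^m\sum_{k=0}^L b_{j,k}\,x_{j,i-k},\qquad i=1,\dots,N,\qquad a_0\ne0. \tag{1}
\end{equation}
The samples at instants $i\le0$ form an unobserved initial state. For $1\le i\le N$ we observe
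\begin{equation}
\tilde x_{j,i}=x_{j,i}+u_{j,i},\qquad d_i=y_i+v_i. \tag{2}
\end{equation}
An observation is an \emph{outlier} if $|u_{j,i}|>\varepsilon_u$, respectively $|v_i|>\varepsilon_v$. The noises, including the positions and values of the outliers, may be chosen by an adversary who knows the system and the clean signals. We wish to find the transfer functions $W_j=B_j/A$, where $A(z)=\sum_k a_kz^k$ and $B_j(z)=\sum_k b_{j,k}z^k$.

The \emph{FIR case} is $m=1$ and $y=w_0*x$ with $w_0\in\mathbb R^{L+1}$. The MCC estimate with bandwidth $\sigma$ is then
\begin{equation}
w_{MCC}=\arg\max_{w}\sum_{i>L}\exp\Big(-\frac{(d_i-(w*\tilde x)_i)^2}{2\sigma^2}\Big). \tag{3}
\end{equation}
This criterion counts small residuals, and there may be none at $w_0$ (Example 1). However, if the taps are rational and the only errors are $t$ outliers, all residuals at $w_0$ are rational combinations of $t$ numbers. Filtering increases the number of errors but not their rank over $\mathbb Q$. We therefore count independent integer relations among the observations.

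Let $n=(m+1)N$. Stack $y,x_1,\dots,x_m$ into $s\in\mathbb R^n$ and their observations into $\tilde s$. For $c=(c_{j,i})\in\mathbb Q^n$, with $j=0$ referring to the output, put $c_j(z)=\sum_{i=1}^Nc_{j,i}z^{N-i}$. Fix a prime $N<p\le2N$, a primitive $p$th root of unity $\zeta$, and a generator $\theta$ of the cyclic Galois group of $\mathbb Q(\zeta)$ over $\mathbb Q$. The following algorithm has integer parameters $L$, $\ell$, $P$ and $\kappa\ge2$.

\emph{Step 1}: Round $2^P\tilde s$ to $q\in\mathbb Z^n$, and compute an LLL-reduced basis of the lattice $\{(c,c\cdot q):c\in\mathbb Z^n\}$. Put $h=3n(n2^\ell)^\kappa$. Let $r$ be the last index whose Gram--Schmidt vector has length at most $h$ ($r=0$ if there is none). Let $F\subseteq\mathbb Q^n$ be spanned by the $c$-parts of the first $r$ basis vectors.

\emph{Step 2}: For each $j\ge1$, find $\lambda_k,\mu_k\in\mathbb Q(\zeta)$, not all zero, such that
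\begin{equation}
\sum_{k=0}^{\lfloor r/2\rfloor}\big[\lambda_k\,\theta^k(c_0(\zeta))+\mu_k\,\theta^k(c_j(\zeta))\big]=0\qquad\text{for all }c\in F. \tag{4}
\end{equation}
These are $r$ homogeneous linear equations in more than $r$ unknowns.

\emph{Step 3}: Choose $k$ with $\mu_k\ne0$. Find $\hat A\neq0$ and $\hat B$ in $\mathbb Q[z]$, of degree at most $L$, with $\hat B(\zeta)=\theta^{-k}(\lambda_k/\mu_k)\hat A(\zeta)$. Return $\hat W_j=\hat B/\hat A$. If this step is impossible, return nothing.

For FIR systems with real taps we use a set-membership estimate \cite{milanese}. The noise is \emph{admissible} if there are at most $\alpha N$ input outliers and at most $\beta N$ output outliers. A vector $w\in\mathbb R^{L+1}$ is \emph{feasible} if some $x'\in\mathbb R^N$ satisfies $|\tilde x_i-x'_i|\le\varepsilon_u$ with at most $\alpha N$ exceptions, and $|d_i-(w*x')_i|\le\varepsilon_v$ for $i>L$ with at most $\beta N$ exceptions. Under admissible noise, $w_0$ is feasible.

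\section{MAIN RESULTS}

We first fix notation and assumptions. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a tap vector $w$, let $W(z)=\sum_kw_kz^k$ and $\|W\|_\infty=\max_{|z|=1}|W(z)|$. The unit circle has total measure $1$, and $T_L$ is the Chebyshev polynomial. For $\alpha+\beta<1/2$ and $0\le\varrho<1$, put
\begin{equation}
\rho=\frac{2\alpha}{1-2\beta}<1,\qquad \Lambda(\varrho)=\tan\frac{\pi(1+\varrho)}4=\sec\frac{\pi\varrho}2+\tan\frac{\pi\varrho}2. \tag{5}
\end{equation}
Then $\frac12\Lambda(\varrho)^L\le T_L(\sec\frac{\pi\varrho}{2})\le\Lambda(\varrho)^L$.

\emph{Assumption 1}: Order the input samples by time and then by channel. Given the initial state and the earlier input samples, each has a conditional density at most $K$, where $K\ge1$.

\emph{Assumption 2}: The coefficients in (1) are integers of absolute value at most $2^\ell$.

\textbf{Remark 1}: Assumption 1 covers white Gaussian inputs, colored inputs whose innovations have a bounded density, and state feedback with dither. Assumption 2 describes any digital filter after clearing denominators. The signals are real-valued, and stability is not required.

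We use five known results.
\begin{itemize}
\item[(F1)] \cite{lll} An LLL-reduced basis $e_1,\dots,e_n$ of an integer lattice is computable in polynomial time. Its Gram--Schmidt vectors satisfy $\|e_j\|\le2^{(i-1)/2}\|e_i^*\|$ for $j\le i$.
\item[(F2)] (Siegel's lemma \cite{bombieri}) A system of $t$ homogeneous linear equations in $k>t$ unknowns, with integer coefficients bounded by $M\ge1$, has a nonzero integer solution bounded by $(kM)^{t/(k-t)}$.
\item[(F3)] \cite{spielman} Let a matrix $X$ have $k$ columns and $\|X\|\le1$, and let $0<\epsilon<1$. There is a set $J$ of $\lfloor\epsilon^2\|X\|_F^2\rfloor$ columns such that $\|Xa\|^2\ge(1-\epsilon)^2\|X\|_F^2\|a\|^2/k$ for all $a$ supported on $J$.
\item[(F4)] \cite{basu} Let a real algebraic subset of $\mathbb R^k$ have dimension $k'$ and be defined by polynomials of degree at most $D$. On this set, $M$ polynomials of degree at most $D$ take at most $D(2D-1)^{k-1}\sum_{j\le k'}\binom Mj4^j$ sign patterns.
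\item[(F5)] \cite{tikhonov} If a polynomial $W$ of degree at most $L$ satisfies $|W|\le1$ on the unit circle outside a set of measure at most $\varrho<1$, then $\|W\|_\infty\le T_L(\sec\frac{\pi\varrho}2)$.
\end{itemize}

\emph{Theorem 1}: Let Assumptions 1 and 2 hold, and let $0<\delta<1$. Suppose that $t+L<N/2$, that $\kappa>N/(N-2t-2L)$, and that
\begin{equation}
\varepsilon_u,\varepsilon_v\le2^{-P},\qquad P\ge C_0\kappa^2n(n+\ell)+\log_2(K/\delta), \tag{6}
\end{equation}
where $C_0$ is an absolute constant. With probability at least $1-\delta$ over the clean signals, Steps 1--3 return $W_1,\dots,W_m$ exactly for every noise with at most $t$ outliers in total. The algorithm is deterministic and runs in time polynomial in $n$, $P$ and the bit length of $q$.

\emph{Proof}: Let $O$ be the set of outlying coordinates, and put $t'=\lfloor\kappa t/(\kappa-1)\rfloor$ and $\tau=L+t'$. Each equation (1) with $i>L$ has the form $c\cdot s=0$. These $N-L$ vectors $c$ are independent because $a_0\ne0$. Their rational span $R$ consists of the $c$ with
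\begin{equation}
(c_0(z),c_1(z),\dots,c_m(z))=Q(z)\,(A(z),-B_1(z),\dots,-B_m(z)),\qquad\deg Q<N-L. \tag{7}
\end{equation}
Using only the two assumptions, (6) and $\kappa\geq2$, we first show that with probability at least $1-\delta$, for all $t$ and all noises with at most $t$ outliers,
\begin{equation}
\dim(F\cap R)\ge N-\tau,\qquad \dim F-\dim(F\cap R)\le\tau. \tag{8}
\end{equation}

(a) \emph{Eliminating the outliers.} Take $k\le n$ independent integer vectors with entries bounded by $M$. We claim that their integer combinations that vanish on $O$ and have entries bounded by $(nM)^\kappa$ span a space $V$ of dimension at least $k-t'$.

Otherwise some $k'>\kappa t/(\kappa-1)$ of the vectors span a space that meets $V$ only in $0$. By (F2), a nonzero integer combination of these vanishes on $O$ and has coefficients bounded by $(nM)^{t/(k'-t)}\le(nM)^{\kappa-1}$. Its entries are bounded by $(nM)^\kappa$, so it lies in $V$, a contradiction.

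(b) \emph{$F$ contains many true relations.} Outside $O$, the entries of $q-2^Ps$ are bounded by $2$. Hence, if $c$ vanishes on $O$,
\begin{equation}
|c\cdot q-2^Pc\cdot s|\le2n\|c\|_\infty. \tag{9}
\end{equation}
Applying (a) to the $N-L$ equations gives $N-\tau$ independent integer vectors $c\in R$ that vanish on $O$ and satisfy $\|c\|_\infty\le(n2^\ell)^\kappa$. Since $c\cdot s=0$, (9) gives $\|(c,c\cdot q)\|\le h$. A lattice vector whose last nonzero coefficient in the reduced basis has index $i$ has length at least $\|e_i^*\|$. So these vectors $c$ lie in $F$, which proves the first part of (8).

(c) \emph{$F$ contains few other relations.} By (F1), $e_1,\dots,e_r$ have length at most $2^nh$. Put $H=(n2^nh)^\kappa$. Applying (a) to these vectors gives $r-t'$ independent integer vectors $c\in F$ that vanish on $O$ and satisfy $\|c\|_\infty,|c\cdot q|\le H$. By (9), they satisfy
\begin{equation}
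\|c\|_\infty\le H,\qquad |c\cdot s|\le3nH2^{-P}. \tag{10}
\end{equation}
Solving (1) recursively, we can write
\[
c\cdot s=a_0^{-N}\phi(c)\cdot x+(\text{a function of $c$ and the initial state}),
\]
where $\phi:\mathbb Q^n\to\mathbb Q^{mN}$ is linear and maps integer vectors to integer vectors. The input coordinates show that $\phi$ is onto. Its kernel $R^+$ therefore has dimension $N$ and contains $R$ with codimension $L$.

Fix an integer vector $c\notin R^+$. Condition on the initial state and on the inputs before the last one that has a nonzero coefficient in $\phi(c)$. Assumption 1 then bounds the probability of (10) by $6nHK2^{\ell N-P}$. There are at most $(2H+1)^n$ relevant vectors, and $\log H=O(\kappa^2(n+\ell))$. By (6), with probability at least $1-\delta$ every integer solution of (10) lies in $R^+$. This event does not depend on the noise or on $t$. On it, $\dim(F\cap R)\ge r-t'-L$, which proves the second part of (8).

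(d) \emph{Decoding.} The condition on $\kappa$ gives $\tau<N/2$. By (8), $\dim(F\cap R)\ge\lfloor r/2\rfloor+1$. No nonzero rational polynomial of degree less than $N\le p-1$ vanishes at $\zeta$. By (7), the map $c\mapsto c_0(\zeta)$ is thus injective on $R$, and $c_j(\zeta)=-W_j(\zeta)c_0(\zeta)$ on $R$. Equation (4) now shows that the operator
\begin{equation}
\sum_{k=0}^{\lfloor r/2\rfloor}\big[\lambda_k-\mu_k\theta^k(W_j(\zeta))\big]\theta^k \tag{11}
\end{equation}
has a kernel of dimension greater than $\lfloor r/2\rfloor$ over $\mathbb Q$.

However, an operator $\sum_{k=0}^D\nu_k\theta^k$ whose coefficients are not all zero has a kernel of dimension at most $D$. This is clear for $D=0$. For $D>0$, take $\xi_0\ne0$ in the kernel and substitute $\xi_0\xi$ for the argument. The new coefficients $\nu_k\theta^k(\xi_0)$ sum to zero, so the new operator equals $(\sum_{k<D}\nu_k'\theta^k)(\theta-1)$ with the $\nu'_k$ not all zero. Since $\ker(\theta-1)=\mathbb Q$, induction applies.

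Hence all coefficients in (11) vanish. Some $\mu_k$ is therefore nonzero, and for each such $k$ we have $\theta^{-k}(\lambda_k/\mu_k)=W_j(\zeta)$. Step 3 has the solution $(A,B_j)$. For any solution, $\hat AB_j-A\hat B$ vanishes at $\zeta$ and has degree at most $2L<N$, so it is zero and $\hat W_j=W_j$.

Step 1 takes polynomial time by (F1). Steps 2 and 3 are rational linear algebra of polynomial dimension and bit length. \hfill$\blacksquare$

\medskip
The estimate (8) has two further consequences. The first removes the polynomial dependence of the precision on the record length.

\emph{Corollary 1}: Let Assumptions 1 and 2 hold, let $0<\gamma<1/2$ and $N\ge\lceil2L/\gamma\rceil$, and allow $(1/2-\gamma)N$ outliers. The system can be recovered exactly in polynomial time, with probability at least $1-\delta$, whenever $\varepsilon_u,\varepsilon_v\le2^{-P}$ for
\begin{equation}
P=\lceil C_\gamma\,mL(mL+\ell)+\log_2(KN/\delta)\rceil, \tag{12}
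\end{equation}
where $C_\gamma$ depends only on $\gamma$.

\emph{Proof}: Cut the record into blocks of lengths $N_b$ between $\lceil2L/\gamma\rceil$ and twice that number. Each block satisfies Assumption 1. Run the algorithm on each with $\kappa=\lceil1/\gamma\rceil+1$. With probability at least $1-\delta$, (8) holds in all blocks, each with its own number of outliers, and
\[
\sum_b\tau_b\le\gamma N/2+(1+\gamma)(1/2-\gamma)N<N/2.
\]
Some block has $\tau_b<N_b/2$, so the true system is among the returned candidates.

Give a candidate $W'$ the score $\sum_b\dim(F_b\cap R'_b)$, where $R'_b$ is defined by $c_j(z)+W'_j(z)c_0(z)=0$ for all $j\ge1$. For the true system $R'_b\supseteq R_b$, so by (8) its score exceeds $N/2$. For any other candidate $R'_b\cap R_b=\{0\}$ by (7), so its score is at most $\sum_b\tau_b<N/2$. Return the candidate with the highest score. \hfill$\blacksquare$

\medskip
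\emph{Corollary 2}: Suppose that each outlier has a conditional density at most $K$, given the outlier positions and all other observations. Then the conditions on $t$ and $\kappa$ in Theorem 1 can be replaced by $t+2L<N$ and $\kappa>N/(N-t-2L)$, and the algorithm succeeds with probability at least $1-2\delta$.

\emph{Proof}: Now $\tau<N-L$, so $\dim(F\cap R)>L$. The $c$-parts of $e_1,\dots,e_r$ satisfy (10) with $\tilde s$ in place of $s$. A fixed integer vector that does not vanish on $O$ does so with conditional probability at most $6nHK2^{-P}$. By the union bound in (c), with probability at least $1-\delta$ all these $c$-parts vanish on $O$. They then satisfy (10), so $F\subseteq R^+$ and $\dim F-\dim(F\cap R)\le L$. Thus $\dim(F\cap R)>r/2$, and (d) applies. \hfill$\blacksquare$

\medskip
We turn to the effect of the small noise. The next theorem allows real taps.

\emph{Theorem 2}: Consider the FIR case under Assumption 1, with $\alpha+\beta<1/2$ and $0<\eta<1-\rho$. There is a constant $C$, depending only on $\beta,\eta,K$, for which the following holds when $N\ge CL$ and $\varepsilon_u\le1/C$. With probability at least $1-e^{-N}-\Pr(\|x\|>2\sqrt N)$, for every $w_0$, every admissible noise and every feasible $w$,
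\begin{equation}
|W(z)-W_0(z)|\le C\varepsilon\quad\text{on the unit circle, outside a set of measure at most }\rho+\eta, \tag{13}
\end{equation}
where $\varepsilon=\varepsilon_v+\|W_0\|_\infty\varepsilon_u$. Consequently
\begin{equation}
\|W-W_0\|_\infty\le C\varepsilon\,\Lambda(\rho+\eta)^L. \tag{14}
\end{equation}

\emph{Proof}: By (F5), it suffices to prove (13). Put $\gamma=(1-2\beta)\eta/2$. Let $g$ be a large integer, chosen at the end, and define $\nu$ by $\nu(1+4/\sqrt\gamma)=1/g$.

Consider sets $S\subseteq\{1,\dots,N\}$ and $I\subseteq\{L+1,\dots,N\}$ with $|S|\le2\alpha N$ and $|I|\ge(1-2\beta)N-L$. Call $\bar x\in\mathbb R^N$ \emph{bad} if there are such sets, tap vectors $\Delta,w$, and a vector $\psi$ supported on $S$, for which $\Omega=\{z:|z|=1,\ |\Delta(z)|\ge1\}$ has measure at least $\rho+\eta$ and
\begin{equation}
\|(\Delta*\bar x+w*\psi)_I\|<\nu\sqrt N. \tag{15}
\end{equation}

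(a) \emph{If (13) fails, then $x$ is within $\nu\sqrt N$ of a bad vector.} Let $x'$ witness the feasibility of $w$. Then $x'=x+e+\psi$, where $\|e\|_\infty\le2\varepsilon_u$ and $\psi$ is supported on a set $S$ as above. Also $|w*x'-w_0*x|\le2\varepsilon_v$ on a set $I$ as above. With $\Delta=w-w_0$,
\[
w*x'-w_0*x=\Delta*(x+e)+w*\psi+w_0*e,
\]
so $\|(\Delta*(x+e)+w*\psi)_I\|\le2\varepsilon\sqrt N$. If (13) fails, then for some $\vartheta>C\varepsilon$ we have $|\Delta(z)|\ge\vartheta$ on a set of measure at least $\rho+\eta$. Divide $\Delta$ and $\psi$ by $\vartheta$. For $C\ge2/\nu$, this shows that $x+e$ is bad, and $\|e\|\le\nu\sqrt N$.

(b) \emph{The sparse term cannot absorb all directions.} Fix $\Delta,w,S,I$ as in the definition. Let $D$ be the matrix of $a\mapsto(\Delta*a)_I$. Let $\Pi$ be the orthogonal projector in $\mathbb R^I$ whose kernel is $\{(w*\psi)_I:\psi\text{ supported on }S\}$.

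By Parseval's identity $DD^T\succeq Q$, where $Q$ is the $I\times I$ submatrix of the Toeplitz matrix with symbol $1_\Omega$. The eigenvalues of $Q$ lie in $[0,1]$, and its diagonal entries equal the measure of $\Omega$. Hence, for large $C$,
\begin{equation}
\operatorname{tr}(\Pi Q\Pi)\ge|I|(\rho+\eta)-|S|\ge(1-2\beta)\eta N-L\ge\gamma N. \tag{16}
\end{equation}
Obtain $X$ from $\Pi D$ by lowering every singular value above $1$ to $1$. Then $\|Xa\|\le\|\Pi Da\|$ for all $a$. Since $\Pi DD^T\Pi\succeq\Pi Q\Pi$, monotonicity of eigenvalues gives $\|X\|_F^2\ge\gamma N$. By (F3) with $\epsilon=1/2$, there is a set $J$ with $|J|\ge\lfloor\gamma N/4\rfloor$ such that
\begin{equation}
\|(\Delta*a+w*\psi)_I\|\ge\tfrac12\sqrt\gamma\,\|a\|\qquad\text{for all $a$ supported on $J$ and $\psi$ supported on $S$}. \tag{17}
\end{equation}

(c) \emph{Bad vectors lie near sets of low dimension.} Fix $S,I,J$ of the stated sizes and $\lambda>0$. For arbitrary $\Delta,w$ and $b$ supported outside $J$, let $(a,\psi)$, supported on $(J,S)$, be the unique minimizer of
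\begin{equation}
\|(\Delta*(a+b)+w*\psi)_I\|^2+\lambda(\|a\|^2+\|\psi\|^2). \tag{18}
\end{equation}
The normal equations have degree at most $3$ in the variables $(\Delta,w,b,a,\psi)$, of which there are at most $3N$. Their solution set is the graph of an everywhere defined rational function of $(\Delta,w,b)$. For large $C$, its dimension is therefore
\[
k'=2L+2+N-|J|\le(1-\gamma/8)N.
\]
Let $V_\lambda(S,I,J)\subseteq\mathbb R^N$ be the set of the resulting vectors $a+b$.

Let $\bar x$ be bad. Choose $J$ as in (b), and let $b$ be the part of $\bar x$ outside $J$. By (15), the minimum of (18) is below $\nu^2N$ for all sufficiently small $\lambda$. Subtracting the residual of the minimizer from that in (15) and using (17), we obtain $\|a+b-\bar x\|\le4\nu\sqrt{N/\gamma}$. So if (13) fails, then for all sufficiently small $\lambda$ the input $x$ is within $\sqrt N/g$ of a point of some $V_\lambda(S,I,J)$. By Fatou's lemma, it is enough to show that for each fixed $\lambda$ this event, intersected with $\{\|x\|\le2\sqrt N\}$, has probability at most $e^{-N}$.

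(d) \emph{Counting cells.} A ball of radius $\varrho\sqrt N$ has volume at most $(\varrho\sqrt{2\pi e})^N$. The relevant points of $V_\lambda$ have norm at most $3\sqrt N$, so they lie in at most $17^N$ unit cubes of the integer grid. Split each cube into cells of side $1/g$. Within one cube, the cell of $a+b$ is determined by the signs of $2Ng$ affine functions. By (F4), the number of its cells that meet $V_\lambda(S,I,J)$ is at most
\[
5^{3N}\sum_{j\le k'}\frac{(8Ng)^j}{j!}\le(125e^8)^Ng^{k'}.
\]
The density of $x$ is at most $K^N$, so $x$ is within $\sqrt N/g$ of a given cell with probability at most $(9K/g)^N$. There are at most $8^N$ triples $(S,I,J)$. The total probability is thus at most $(C_1K)^Ng^{-\gamma N/8}$, with $C_1$ absolute. This is at most $e^{-N}$ when $g$ is large in terms of $\gamma$ and $K$. \hfill$\blacksquare$

\medskip
The base in (14) cannot be improved, even when the input distribution is known.

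\emph{Theorem 3}: Let $\alpha,\beta>0$, $\alpha+\beta<1/2$ and $0<\eta<\rho$. Let the input be white standard Gaussian with zero initial state, and let $\varepsilon_u=0$ and $\varepsilon_v=\varepsilon>0$. There is a constant $C$, depending only on $\alpha,\beta,\eta$, such that for $L\ge C$ and $N\ge CL$ there are two FIR systems of order at most $L$ with
\begin{equation}
\|W_\pm\|_\infty\le1,\qquad\|W_+-W_-\|_\infty\ge C^{-1}\min\{1,\varepsilon\Lambda(\rho-\eta)^L\}, \tag{19}
\end{equation}
whose records, under suitable admissible noises, can be coupled to coincide with probability at least $4/5$. Hence, on one of the two systems, any estimator errs by at least half of their distance with probability at least $2/5$. For $\varepsilon=\Lambda(\rho-\eta)^{-L}$, both systems can be chosen to satisfy Assumption 2 with $\ell\le CL$.

\emph{Proof}: Put $\rho_1=\rho-\eta/2$. Fix $0<\gamma<\min\{\beta,1/4\}$ so small that
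\begin{equation}
(\rho_1+22\gamma)(1-2\beta+\gamma)<2\alpha,\qquad\Lambda(\rho_1)^{1-2\gamma}\ge\Lambda(\rho-\eta). \tag{20}
\end{equation}

(a) \emph{Two low-pass filters with the same magnitude.} Let $k=\lceil\gamma L\rceil$, $L_1=L-2k$ and $G=T_{L_1}(\sec\frac{\pi\rho_1}2)$. By (20), $G\ge\frac12\Lambda(\rho_1)^{-2}\Lambda(\rho-\eta)^L$. The Dolph--Chebyshev window \cite{dolph}
\[
\Phi(e^{\mathrm i\omega})=G^{-1}e^{\mathrm iL_1\omega/2}\,T_{L_1}\Big(\sec\frac{\pi\rho_1}2\cos\frac\omega2\Big)
\]
is a real polynomial of degree $L_1$. It satisfies $\|\Phi\|_\infty=\Phi(1)=1$, and $|\Phi|\le1/G$ for $\pi\rho_1\le|\omega|\le\pi$. With a small constant $c_1\le1/2$, put
\begin{equation}
\nu=c_1\min\{1,\varepsilon G\},\qquad W_\pm(z)=\tfrac12\Phi(z)\big(z^k\pm\nu(z^{2k}-1)\big). \tag{21}
\end{equation}
On the circle the last factor equals $z^k(1\pm2\mathrm i\nu\sin k\omega)$, so $\|W_\pm\|_\infty\le1/\sqrt2$. Bernstein's inequality gives $|\Phi|\ge1/2$ at $\omega=1/(2L)$. At that frequency $|W_+-W_-|=2\nu|\Phi|\sin k\omega\ge\nu\gamma/4$, which proves (19).

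(b) \emph{A decomposition of the input.} Let $M=\lfloor(1-2\beta+\gamma)N\rfloor$. The two inputs will agree after instant $M$, so we construct their first $M$ samples $x,x'\in\mathbb R^M$. Let $\mathbf W_\pm$ be the $M\times M$ circulant matrices of the two filters. They give the true outputs at the instants $L<i\le M$. Let $U$ be the real orthogonal circulant with symbol $(1+2\mathrm i\nu\sin k\omega)/(1-2\mathrm i\nu\sin k\omega)$. Then $\mathbf W_-U=\mathbf W_+$ and $\|U-\mathrm{Id}\|\le4\nu$.

Let $E$ be the real span of the Fourier modes with $|\omega|<\pi\rho_1$, and let $\Pi$ be the orthogonal projector onto $E^\perp$. For large $C$ we have $\dim E\le\rho_1M+1\le\rho M$. Apply (F3) to $\Pi$ with $\epsilon=1-\gamma$. This gives a set $J$ with
\[
M-|J|\le(\rho_1+2\gamma)M+2,\qquad\Pi_{JJ}\succeq\sigma_0^2\,\mathrm{Id},\qquad\sigma_0=\gamma\sqrt{1-\rho}.
\]
The matrix $\Gamma=\Pi_{\cdot J}\Pi_{JJ}^{-1}$ maps into $E^\perp$ and satisfies $(\Gamma a)_J=a$ and $\Gamma^T\Gamma=\Pi_{JJ}^{-1}$. Thus $\|\sigma_0\Gamma\|\le1$ and $\sigma_0^2\Gamma\Gamma^T\preceq\Pi$. We may therefore write the white input as
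\[
x=f+\xi,\qquad\xi=\xi_0+\sigma_0\Gamma g,
\]
where $f,\xi_0,g$ are independent and Gaussian, $f$ is standard on $E$, $g$ is standard on $\mathbb R^J$, and $\xi_0\in E^\perp$.

(c) \emph{Coupling the inputs.} For any real $b$, two standard normal variables $Z,Z'$ can be coupled so that $|Z'-Z|\le|b|/\gamma$ always, and $Z'=Z+b$ with probability at least $1-\gamma-|b|$. To see this for $b\neq0$, cut the line into intervals of length $|b|/\gamma$ with a uniformly random offset. Let $\varphi$ be the normal density. Whenever $a$ and $a+b$ lie in the same interval, move the mass $\min\{\varphi(a),\varphi(a+b)\}\,da$ from $a$ to $a+b$. Match the remaining mass within each interval. A pair $a,a+b$ is separated with probability $\gamma$, and the minimum integrates to at least $1-|b|$, as required.

Put $\mu=Uf-f$. Given $f$ and $\xi_0$, use this coupling independently for each $i\in J$, with $b=-\mu_i/\sigma_0$, to obtain $g'_i$ from $g_i$. Define
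\[
x'=Uf+\xi',\qquad\xi'=\xi_0+\sigma_0\Gamma g'.
\]
The vector $g'$ is standard normal and independent of $(f,\xi_0)$, and $Uf$ has the same law as $f$. Hence $x'$ is white standard Gaussian.

For $i\in J$ we have $x'_i-x_i=\mu_i+\sigma_0(g'_i-g_i)$. If $c_1\le\gamma\sigma_0/4$, the expected number of disagreements in $J$ is at most $\gamma M+4\nu M/\sigma_0\le2\gamma M$. By Markov's inequality and (20), with probability at least $9/10$ the inputs differ at no more than $(\rho_1+22\gamma)M+2\le2\alpha N-2$ instants, for large $C$.

(d) \emph{Comparing the outputs.} The components in $E$ cancel exactly. On $E^\perp$, the operators $\mathbf W_-$ and $\mathbf W_--\mathbf W_+$ have norms at most $1/G$ and $2\nu/G$. Also $\|\xi'-\xi\|\le\|g'-g\|\le4\nu\|x\|/(\gamma\sigma_0)$. Therefore
\begin{equation}
\|\mathbf W_-x'-\mathbf W_+x\|=\|\mathbf W_-(\xi'-\xi)+(\mathbf W_--\mathbf W_+)\xi\|\le\frac{6c_1\varepsilon}{\gamma\sigma_0}\|x\|. \tag{22}
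\end{equation}
With probability at least $9/10$ we have $\|x\|^2\le10M$. For small $c_1$, at most $\gamma N/2$ entries of the vector in (22) then exceed $\varepsilon$ in absolute value. The full outputs thus differ by more than $\varepsilon$ at no more than $\gamma N/2+L+N-M\le2\beta N-2$ instants, for large $C$.

When both events occur, start from the clean record of $W_+$. Copy the values of the clean record of $W_-$ at half of the input disagreements and at half of the large output disagreements. The result is an admissible record for both systems. When either event fails, add no noise. Each adversary can do this by sampling the other input from its conditional law.

Finally, let $\varepsilon=\Lambda(\rho-\eta)^{-L}$, and round the taps to multiples of $2^{-\ell}$, where $(L+1)2^{-\ell}\le c_1\varepsilon$ and $\ell=O(L)$. Assumption 2 holds with $a_0=2^\ell$. Since $\|x'\|\le3\|x\|$, rounding adds at most $4c_1\varepsilon\|x\|$ to the bound in (22), which is harmless for small $c_1$. It changes $W_\pm$ by an exponentially small amount, so (19) persists with a larger $C$. \hfill$\blacksquare$

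\medskip
\emph{Corollary 3}: Fix $\alpha,\beta>0$ with $\alpha+\beta<1/2$. Let the input be white standard Gaussian and let $\varepsilon_u\le\varepsilon_v=\varepsilon$. Let $\xi^*$ be the infimum of the bounds on $\|\hat W-W_0\|_\infty$ that an estimator can guarantee with probability $2/3$, over all FIR systems with $\|W_0\|_\infty\le1$ and all admissible noises. As $L\to\infty$ and $N/L\to\infty$, uniformly in $\varepsilon>0$,
\begin{equation}
\xi^*=e^{o(L)}\min\Big\{1,\ \varepsilon\tan^L\Big(\frac\pi4+\frac{\pi\alpha}{2(1-2\beta)}\Big)\Big\}. \tag{23}
\end{equation}

\emph{Proof}: For the upper bound, use a feasible estimate if $C\varepsilon\Lambda(\rho+\eta)^L\le1$, with $C$ from Theorem 2, and use $\hat W=0$ otherwise. Theorem 3 gives the lower bound. Then let $\eta\to0$. \hfill$\blacksquare$

\medskip
\textbf{Remark 2}: The outlier count in Theorem 1 is optimal up to $L$. Take a record of the system $y=x$ with white Gaussian input, and at each instant reverse the sign of either the input or the output according to a fixed pattern. The result is a record of $y=-x$ with white Gaussian input, so $\lceil N/2\rceil$ outliers make the two systems indistinguishable. The measure $\rho$ in (13) is also optimal among estimators that return $L+1$ taps, since a smaller one would contradict Theorem 3 through (F5). A system with several outputs is handled by applying Theorem 1 to each output.

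\textbf{Remark 3}: Theorem 1 is a statement about complexity and is not a practical filter. For one input, fixed outlier fractions and word length $\ell$ a large multiple of $L$, Corollary 1 uses $O(L^2+\log N)$ accurate bits per sample, whereas Theorem 3 shows that $\Omega(L)$ bits are necessary. Theorem 2 attains the optimal exponent and allows real taps, but we do not know how to find a feasible estimate in polynomial time.

\textbf{Remark 4}: Several ingredients come from other areas. Lattice reduction combined with a union bound over short vectors goes back to \cite{lagarias,frieze}, and it was applied to regression with discrete coefficients in \cite{gamarnik}. There the aim is to exclude false relations. Here the adversary can plant them, and (8) bounds their dimension instead. Step 2 is the interpolation decoder for subspace and rank-metric codes \cite{gabidulin,koetter}, in characteristic zero \cite{augot}. The trace count (16) is in the spirit of discrete uncertainty principles \cite{donoho}, and the cell count follows Vitushkin's approach to metric entropy \cite{yomdin}. Coupling Gaussian regressors coordinatewise while holding the response fixed is used in \cite{ddklp} for independent samples.

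\section{ILLUSTRATIVE EXAMPLES}

\subsection{EXAMPLE 1}

Let $y_i=x_i+2x_{i-1}+3x_{i-2}$ with white Gaussian input. Suppose that the only errors are input outliers at the multiples of $3$. At the true taps the residuals are $-u_3,-2u_3,-3u_3,-u_6,-2u_6,-3u_6,\dots$, so all of them are contaminated.

Give the outliers a common value $u$ and let $u\to\infty$. For any fixed bandwidth, the objective in (3) tends to zero uniformly on the box $\|w-w_0\|_\infty\le1/2$, while its value at $w=0$ is positive and independent of $u$. The MCC estimate therefore leaves the box. The same argument applies to any $L+1$ nonzero taps, with outlier fraction $1/(L+1)$.

On the other hand, at each multiple $i<N$ of $3$ the observations satisfy
\[
d_{i+1}-2d_i=\tilde x_{i+1}-\tilde x_{i-1}-6\tilde x_{i-2}.
\]
This is a shift of (7) with $Q(z)=1-2z$, and it involves no outlier. Step 1 finds the span of such relations without knowing the outlier positions. Theorem 1 guarantees exact recovery as soon as $N>12$, whatever the outlier values are.

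\subsection{EXAMPLE 2}

Table I evaluates (23) for equal outlier fractions. With $5\%$ of outliers in each record, every additional tap costs asymptotically $1.52$ dB of signal-to-noise ratio in the worst case. The frequency response is nevertheless determined to within a constant multiple of the noise on $88\%$ of the frequency axis, at every order. Both losses become total as $\alpha+\beta$ approaches $1/2$.

\begin{table}[h]
\centering
\caption{Fraction of lost frequencies and noise amplification per tap}
\begin{tabular}{cccc}
\toprule
$\alpha=\beta$ & $\rho$ & $\Lambda(\rho)$ & dB per tap\\
\midrule
0.01 & 0.020 & 1.033 & 0.28\\
0.05 & 0.111 & 1.192 & 1.52\\
0.15 & 0.429 & 2.077 & 6.35\\
0.20 & 0.667 & 3.732 & 11.44\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

We studied dynamic EIV models with arbitrary outliers in both the input and the output. Given sufficiently precise measurements, essentially the majority condition of the scalar case suffices to identify multivariable FIR and IIR systems with rational coefficients in polynomial time. For FIR systems we determined what memory costs in accuracy: a fraction $2\alpha/(1-2\beta)$ of the frequencies can be lost, and the optimal error bound grows exponentially with the order at the rate (23). It remains open whether a polynomial-time algorithm can handle real coefficients, or can work with the optimal $O(L)$ bits of precision.

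\end{document}
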